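# Sharp Grid Requirements for Bernstein Sieve Approximations of IV Sensitivity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diegert, Masten, and Poirier (2026) compute instrumental variable sensitivity bounds for continuous outcomes with a linear program. It uses Bernstein polynomials of degree $M$ and enforces the sensitivity model at $N$ grid points. We determine how large $N$ must be, assuming Lipschitz densities, a discrete instrument, and a strictly feasible relaxation. Whenever the model tightens the bound on a mean, every grid with $N=O(\sqrt M)$ gives an inconsistent bound. The smallest attainable bias is exponential in $-N^2/M$, up to constants and an $O(M^{-1/2})$ term. Equally spaced grids need far more points. They are consistent for all such data under the marginal sensitivity model and $c$-dependence if and only if $N/M\to\infty$. Under the supremum distance model the threshold is $N/M=1/\pi$. With a binary instrument, these thresholds bind for the average treatment effect at all small relaxations whenever the implied complier densities are positive.

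**JEL classification:** C14, C26, C61, C63

**Keywords:** Instrumental Variables, Sensitivity Analysis, Partial Identification, Sieves, Linear Programming

## 1 Introduction

A sensitivity analysis for an instrumental variable (IV) reports the treatment effects that remain possible when the instrument is only approximately valid. Diegert, Masten, and Poirier (2026), henceforth DMP, develop such an analysis without first stage monotonicity. They restrict how much the density of each potential outcome can vary with the instrument. With a continuous outcome, this gives a linear program with a continuum of unknowns and constraints.

To solve it, DMP replace each density by a Bernstein polynomial of degree $M$ and check the constraints at $N$ points, which they suggest spacing equally. They conjecture that, under regularity conditions, the computed bounds converge as the tuning parameters grow. They leave open how $N$ should depend on $M$. The choice matters because a richer sieve is also better at violating the constraints between grid points.

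We answer this question for Lipschitz densities and strictly feasible relaxations. Our first result is a lower bound for all grids, including grids chosen with knowledge of the data. If the model improves at all on the no-assumption bound for a mean, the computed bound is too wide by at least $C^{-1}\exp(-CN^2/M)-CM^{-1/2}$. A Chebyshev grid attains this error up to the constants. Consistency is therefore possible if and only if $N/\sqrt M\to\infty$. If $N/\sqrt M\to0$, the program returns Manski's (1990) no-assumption bound in the limit.

We then show that equal spacing can square the required number of points. With a binary instrument, a simple inequality in the observed densities determines whether it does. When the inequality holds, the marginal sensitivity model (MSM) and $c$-dependence require $N/M\to\infty$. No fixed multiple of $M$ is enough, although the bias falls exponentially in that multiple. The supremum distance model instead has a sharp transition at $N/M=1/\pi$. Adding the endpoints of the support to the grid changes neither threshold.

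These failures occur for ordinary data. If the data imply positive complier densities, they affect the average treatment effect (ATE) at every sufficiently small positive value of the sensitivity parameter. In an example with linear densities, the identified set for the ATE is $[0.03,0.33]$, while the program with $N\approx M^{3/4}$ converges to $[-0.02,0.38]$.

After reviewing the literature, we describe the program in Section 2. Section 3 treats arbitrary grids, Section 4 treats equally spaced grids, and Section 5 gives the example. Proofs are in the appendices.

### Related Literature

DMP adapt the sensitivity models of Tan (2006) and Masten and Poirier (2018) to the IV model of Manski (1990) and Kitagawa (2021). Olivas-Martinez and Tchetgen Tchetgen (2026) also obtain sharp IV bounds under an MSM. Our closed form for a binary instrument (Proposition 1) is only a tool. It combines Kitagawa's envelope with a threshold construction of the kind used by Masten and Poirier (2018) and Dorn and Guo (2023). Boushehrian et al. (2026) bound from below the number of expressions in exact IV bounds for discrete outcomes, whereas we bound the size of an approximating program. We know of no earlier convergence theorem or lower bound for DMP's program.

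Bernstein sieves are used to compute identified sets by Mogstad, Santos, and Torgovitsky (2018) and Han and Yang (2024). Still (2001) gives discretization rates for semi-infinite programs with a fixed number of unknowns. Mohajerin Esfahani et al. (2018) give upper bounds on the error of finite approximations to infinite programs. We let the number of unknowns grow and obtain necessary as well as sufficient conditions.

For unrestricted polynomials of degree $M$, order $M^2$ equally spaced points are needed for exact positive quadrature (Wilson 1970) and for uniform control between nodes (Coppersmith and Rivlin 1992). Adcock and Shadrin (2022) show that order $M$ points give uniform control for polynomials that are also bounded on a larger interval. Our polynomials are probability densities, whose height can be of order $M$. The exponent $N^2/M$ has a close analogue in the approximation of Gaussian mixtures by finite mixtures (Ma, Wu, and Yang 2024). Our lower bound concerns the value of a linear program at each fixed data distribution, and its proof is different. We borrow the construction of positive quadrature rules from Mhaskar, Narcowich, and Ward (2001). Test polynomials that are negative only on a gap between nodes appear in Yudin (1995).

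## 2 The Bounds and Their Approximation

### 2.1 Model, Parameters of Interest, and Assumptions

Let $Y\in[0,1]$ be the outcome, $X\in\{0,1\}$ the treatment, and $Z$ a finitely supported instrument with $p_z:=\mathbb P(Z=z)>0$. The problem separates across treatment values, so we fix $x$. Define
$$h_z(y):=f_{Y|X,Z}(y\mid x,z)\,\mathbb P(X=x\mid Z=z).$$
Let $f_z$ be the density of $Y(x)$ given $Z=z$, and collect these functions in vectors $h$ and $f$. Vector inequalities are componentwise, and integrals are over $[0,1]$ unless stated otherwise.

**Assumption 1.** Each $h_z$ is Lipschitz on $[0,1]$, and $0<\int h_z<1$.

A sensitivity model is a finite system $Af(y)\le a$ imposed at almost every $y$. DMP study three:

- the MSM, $(1-\lambda)f_z\le f_{z'}$ for all $z\ne z'$;
- $c$-dependence, $|p_zf_z-p_z\bar f|\le c\bar f$ for all $z$, where $\bar f:=\sum_zp_zf_z$;
- the supremum distance model, $|f_z-f_{z'}|\le\kappa$ for all $z\neq z'$.

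The identified set $\Pi$ consists of the vectors of probability densities with $f\ge h$ and $Af\le a$. Let $\iota$ be a vector of ones.

**Assumption 2.** $A\iota\le0\le a$. Moreover, there are $\eta>0$ and a vector of probability densities $f^\circ$ with $f^\circ\ge h+\eta$ and $Af^\circ\le a-\eta$.

All three models satisfy the first part. The second part is strict feasibility. It excludes exact instrument validity, where the constraints are equalities. With a binary instrument, it holds whenever the sensitivity parameter exceeds a value at which $\Pi$ is nonempty (Proposition 1).

For a Lipschitz weight $\omega$, let $\Gamma(f):=\int\omega^\top f$ and $\overline\Gamma:=\sup_{f\in\Pi}\Gamma(f)$. Lower bounds follow by changing the sign of $\omega$. The weight $\omega_z(y)=p_zy$ gives $\mathbb E[Y(x)]$, and in that case we write $U$ for $\overline\Gamma$. The no-assumption bound on this mean is
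$$U^{\rm none}:=1-\sum_zp_z\int(1-y)h_z(y)\,dy.$$

### 2.2 The Sieve Program

Let $\beta_m(y):=\binom Mm y^m(1-y)^{M-m}$ and $b_m:=(M+1)\beta_m$, so that $b_m$ is a density. Let $\mathcal C_M$ be the cone of nonnegative combinations of $b_0,\dots,b_M$. Write $u\succeq v$ if $u-v\in\mathcal C_M$. Let $h_z^M$ be the Bernstein approximation $\sum_mh_z(m/M)\beta_m$, rescaled to have the same integral as $h_z$. For a grid $G=\{y_1,\dots,y_N\}\subset[0,1]$, the program is
$$\overline\Gamma_{M,G}:=\max\Big\{\Gamma(f):\ f_z\succeq h_z^M\text{ and }\textstyle\int f_z=1\text{ for all }z,\quad Af(y)\le a\text{ for all }y\in G\Big\}.\tag{1}$$
For the mean we write $U_{M,G}$. We call a sequence of grids *consistent* if the value of (1) converges to the sharp bound as $M\to\infty$. There is no sampling error in our analysis.

This is the program in Section 3.2 of DMP, with two conventions. We rescale $h_z^M$ so that its weights have the right sum, and we integrate the objective exactly. DMP use an $L$-point Riemann sum instead. Since $\omega_zb_m$ has total variation $O(M)$, this changes the value by $O(M/L)$. All our limits therefore also hold for their version when $L/M\to\infty$.

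DMP also assume that the densities lie in a compact function class. That class does not enter (1), so we compare (1) with $\overline\Gamma$. Imposing the class can only lower the target, so our lower bounds on the error apply to their target too.

Throughout, $C$ is a large positive constant that may change between occurrences. It may depend on the data, the model, and $\omega$, but never on $M$ or $G$.

## 3 Arbitrary Grids

Write $y=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$, and let $\varphi_n$ correspond to $y_n$. We measure the mesh of a grid by
$$\Delta:=\max_{\varphi\in[0,\pi]}\min_n|\varphi-\varphi_n|.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Then, for all $M\ge C$:

1. For every grid $G$,
$$-CM^{-1/2}\le\overline\Gamma_{M,G}-\overline\Gamma\le CM^{-1/2}+C\exp\Big(-\frac1{CM\Delta^2}\Big).$$
2. If $U<U^{\rm none}$, then for every grid $G$ with $N$ points,
$$U_{M,G}-U\ge C^{-1}\exp(-CN^2/M)-CM^{-1/2}.$$
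3. Along any sequence of grids with $N/\sqrt M\to0$, we have $U_{M,G}\to U^{\rm none}$.

The first claim proves convergence whenever $M\Delta^2\to0$. It also shows that any limiting error widens the bounds, so a coarse grid makes conclusions look more fragile than they are. The second claim holds at every data distribution for which the model is informative about the mean. Additional smoothness of the data cannot remove it.

The Chebyshev grid $y_n=\sin^2((2n-1)\pi/(4N))$ has $\Delta=\pi/(2N)$. The first two claims therefore match, which gives the following result.

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $U<U^{\rm none}$. For $M\ge C$,
$$C^{-1}e^{-CN^2/M}-CM^{-1/2}\le\inf_{|G|=N}|U_{M,G}-U|\le Ce^{-N^2/(CM)}+CM^{-1/2}.$$
Consistent grids of size $N$ exist if and only if $N/\sqrt M\to\infty$. The number of points needed for an error of $O(M^{-1/2})$ is of exact order $\sqrt{M\log M}$.

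## 4 Equally Spaced Grids

We now take DMP's grid $y_n=n/(N+1)$, $n=1,\dots,N$, and write $\overline\Gamma_{M,N}$ and $U_{M,N}$. Every result in this section also holds if $0$ and $1$ are added to the grid.

### 4.1 Sufficient Conditions

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Then:

1. $|\overline\Gamma_{M,N}-\overline\Gamma|\le CM^{-1/2}+Ce^{-N/(CM)}$ for $M\ge C$.
2. Under the supremum distance model, $\overline\Gamma_{M,N}\to\overline\Gamma$ whenever $\liminf N/M>1/\pi$.

These conditions are much stronger than the one in Corollary 1. The basis functions have width of order $M^{-1/2}$ in the interior, but of order $M^{-1}$ at the endpoints. A distribution that maximizes a mean tends to put mass at an endpoint, so the smaller scale can matter. We next determine when it does.

### 4.2 Necessary Conditions with a Binary Instrument

When $Z\in\{0,1\}$, all three models take the form
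$$k_0f_0-f_1\le\kappa,\qquad k_1f_1-f_0\le\kappa.\tag{2}$$
We call (2) a *ratio model* if $\kappa=0$ and $k_0,k_1\in[0,1)$. This covers the MSM with $\lambda>0$, where $k_z=1-\lambda$. It also covers $c$-dependence with $c>0$, where $k_z=p_z(p_{1-z}-c)_+/(p_{1-z}(p_z+c))$. The *distance model* has $k_0=k_1=1$ and $\kappa\in(0,\infty)$.

Every feasible $f_z$ lies above an envelope $g_z$, which leaves a residual mass $r_z$:
$$g_z:=\max\{h_z,\ k_{1-z}h_{1-z}-\kappa\},\qquad r_z:=1-\int g_z.$$
Putting both residual masses at $y=1$ gives the *envelope bound*
$$U^{\rm env}:=1-\sum_zp_z\int(1-y)g_z(y)\,dy.$$
However, the two atoms may themselves violate the model.

**Definition 1.** The data are *unbalanced* if $k_zr_z>r_{1-z}$ for some $z$, and *balanced* otherwise.

For unbalanced data with $r_0,r_1>0$, label the instrument so that $k_0r_0>r_1$. Define the excess mass $\xi:=r_0-r_1/k_0>0$ and the function $s:=(g_1+\kappa)/k_0-g_0$.

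**Proposition 1.** Suppose $Z$ is binary, Assumption 1 holds, and the model is a ratio or distance model.

1. Assumption 2 holds if and only if $r_0,r_1>0$. In DMP's three models, this is the case whenever $\Pi$ is nonempty at some smaller value of the sensitivity parameter.
2. Let $r_0,r_1>0$. If the data are balanced, then $U=U^{\rm env}$. If they are unbalanced, there is $\tau\in(0,1)$ with $\int_\tau^1s=\xi$, and
$$U=U^{\rm env}-p_0\int_\tau^1(1-y)s(y)\,dy<U^{\rm env}.$$

The same distinction governs the number of grid points required.

**Theorem 3.** Suppose $Z$ is binary, Assumptions 1 and 2 hold, and the model is a ratio or distance model. Then, as $M\to\infty$:

1. If $N/\sqrt M\to\infty$ and $N/M\to0$, then $U_{M,N}\to U^{\rm env}$.
2. For unbalanced data in a ratio model,
$$U_{M,N}-U\ge C^{-1}e^{-CN/M}-CM^{-1/2}\quad\text{for }M\ge C.$$
Hence $U_{M,N}\to U$ if and only if $N/M\to\infty$.
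3. For unbalanced data in the distance model, $U_{M,N}\to U$ if $\liminf N/M>1/\pi$. If $\liminf N/M<1/\pi$, then $\limsup U_{M,N}>U$.
4. For balanced data with $g\ne h$, $U_{M,N}\to U$ if and only if $N/\sqrt M\to\infty$. For balanced data with $g=h$, $U_{M,N}\to U$ for every choice of $N$.

The only case left undecided is $\liminf N/M=1/\pi$ in the third claim.

The two thresholds differ because of how the models treat tall spikes near $y=1$. In a ratio model, the slack in the constraints grows with the height of the spikes. The program can exploit any polynomial that is nonnegative on the grid and has a negative integral, and such polynomials exist at every finite ratio $N/M$. In the distance model, two spikes of height $M$ must agree within $\kappa$ on the grid. Their rescaled difference must then vanish on the grid in the limit. Carlson's theorem forces it to vanish everywhere once $N/M>1/\pi$.

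Unbalanced data are common near the baseline of a valid instrument. Let $h_z^x$ denote $h_z$ for treatment value $x$.

**Corollary 2.** Suppose $Z$ is binary, Assumption 1 holds for both treatment values, and
$$h_1^1(y)>h_0^1(y)\quad\text{and}\quad h_0^0(y)>h_1^0(y)\qquad\text{for all }y\in[0,1].\tag{3}$$
Fix any sufficiently small positive value of the sensitivity parameter, and either endpoint of the identified set for the ATE.

1. Under the MSM and $c$-dependence, the equally spaced grid is consistent for that endpoint if and only if $N/M\to\infty$.
2. Under the supremum distance model, it is consistent if $\liminf N/M>1/\pi$ and inconsistent if $\liminf N/M<1/\pi$.

Condition (3) restricts only observables. It says that the complier densities implied by the local average treatment effect model are positive.

The thresholds persist for instruments with more values. Split the support of $Z$ into two groups, with $h_z$ and $p_z$ constant within each. The three models are convex and invariant to permutations within groups. Averaging within groups therefore reduces both the sharp bound and (1) to the binary case. Thus, for any support size, the growth conditions in Theorem 2 cannot be weakened, apart from the boundary case.

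## 5 Numerical Illustration

Let $p_0=p_1=1/2$ and $\mathbb P(X=z\mid Z=z)=0.9$. For both values of $z$, let $Y$ have density $0.4+1.2y$ among the treated and $1.6-1.2y$ among the untreated. Table 1 reports limits of the computed ATE bounds. The entries follow from the formulas above and involve no simulation.

| Equally spaced grid | Distance model, $\kappa=0.2$ | MSM, $\lambda=0.2$ |
|---|---|---|
| $N/\sqrt M\to0$ | $[-0.40,\ 0.60]$ | $[-0.400,\ 0.600]$ |
| $N/\sqrt M\to\infty$, $N/M\to0$ | $[-0.02,\ 0.38]$ | $[-0.028,\ 0.352]$ |
| $N/M\to\infty$ (sharp bounds) | $[0.03,\ 0.33]$ | $[0.019,\ 0.332]$ |

*Table 1: Limits of the computed ATE bounds.*

For example, take $x=0$ in the distance model. The residual masses are $0.3$ and $0.1$, so $\xi=0.2$, $s\equiv0.4$, and $\tau=1/2$. This gives $U^{\rm env}=0.51$ and $U=0.485$. By symmetry, the lower bound on the ATE is $1-2U=0.03$.

In both models the sharp bounds establish a positive effect. With $N=\lceil M^{3/4}\rceil$, the computed bounds stabilize as $M$ grows, but their limit includes zero.

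## 6 Conclusion

For Lipschitz data and strictly feasible relaxations, the Bernstein program converges if the grid is refined fast enough. No grid with $O(\sqrt M)$ points is consistent for an informative bound on a mean. A Chebyshev grid with a sufficiently large multiple of $\sqrt{M\log M}$ points gives an error of $O(M^{-1/2})$. An equally spaced grid can require order $M\log M$ points for the same error. Since the Chebyshev grid needs no other change to the program, we recommend it as the default.

## References

Adcock, B., and A. Shadrin (2022): "Fast and stable approximation of analytic functions from equispaced samples via polynomial frames," arXiv:2110.03755.

Berens, H., and Y. Xu (1991): "On Bernstein–Durrmeyer polynomials with Jacobi weights," in *Approximation Theory and Functional Analysis*, Academic Press.

Boas, R. P. (1954): *Entire Functions*, Academic Press.

Boushehrian, A., M. R. Badri, S. Akbari, and N. Kiyavash (2026): "Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models," arXiv:2604.12802.

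Coppersmith, D., and T. J. Rivlin (1992): "The growth of polynomials bounded at equally spaced points," *SIAM Journal on Mathematical Analysis*, 23.

Derriennic, M. M. (1981): "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *Journal of Approximation Theory*, 31.

DeVore, R. A., and G. G. Lorentz (1993): *Constructive Approximation*, Springer.

Diegert, P., M. A. Masten, and A. Poirier (2026): "Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity," arXiv:2604.07604.

Dorn, J., and K. Guo (2023): "Sharp sensitivity analysis for inverse propensity weighting via quantile balancing," *Journal of the American Statistical Association*, 118.

Han, S., and S. Yang (2024): "A computational approach to identification of treatment effects for policy evaluation," *Journal of Econometrics*, 240.

Hoffman, A. J. (1952): "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, 49.

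Kitagawa, T. (2021): "The identification region of the potential outcome distributions under instrument independence," *Journal of Econometrics*, 225.

Ma, Y., Y. Wu, and P. Yang (2024): "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

Manski, C. F. (1990): "Nonparametric bounds on treatment effects," *American Economic Review*, 80.

Masten, M. A., and A. Poirier (2018): "Identification of treatment effects under conditional partial independence," *Econometrica*, 86.

Mhaskar, H. N., F. J. Narcowich, and J. D. Ward (2001): "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Mathematics of Computation*, 70.

Mogstad, M., A. Santos, and A. Torgovitsky (2018): "Using instrumental variables for inference about policy relevant treatment parameters," *Econometrica*, 86.

Mohajerin Esfahani, P., T. Sutter, D. Kuhn, and J. Lygeros (2018): "From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming," *SIAM Journal on Optimization*, 28.

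Olivas-Martinez, A., and E. Tchetgen Tchetgen (2026): "Sharp instrumental variable bounds under the marginal sensitivity model," arXiv:2610.22513.

Still, G. (2001): "Discretization in semi-infinite programming: The rate of convergence," *Mathematical Programming*, 91.

Tan, Z. (2006): "A distributional approach for causal inference using propensity scores," *Journal of the American Statistical Association*, 101.

Wilson, M. W. (1970): "Necessary and sufficient conditions for equidistant quadrature formula," *SIAM Journal on Numerical Analysis*, 7.

Yudin, V. A. (1995): "Coverings of a sphere, and extremal properties of orthogonal polynomials," *Discrete Mathematics and Applications*, 5.

## A Proofs for Section 3: Arbitrary Grids

For $q=\sum_mc_mb_m$, let $\|q\|_M:=\sum_m|c_m|$. This is the smallest value of $\int\bar q$ among $\bar q$ with $\pm q\preceq\bar q$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual function norms. We use four standard facts.

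**(F1)** $\mathcal C_d\cdot\mathcal C_{d'}\subset\mathcal C_{d+d'}$ and $1\in\mathcal C_d$, so the cones are nested. Also $\|qu\|_{d+d'}\le\|q\|_d\|u\|_\infty$ for $u\in\mathcal C_{d'}$.

**(F2)** The Durrmeyer operator $D_M\mu:=\sum_m(\int\beta_m\,d\mu)\,b_m$ maps positive measures into $\mathcal C_M$. It preserves mass and constants, and it is self-adjoint. Moreover, $D_Mu(y)=\mathbb E[u(V)]$, where $m\sim\mathrm{Bin}(M,y)$ and $V\mid m\sim\mathrm{Beta}(m+1,M-m+1)$. Here $\mathbb E(V-y)^2\le C/M$. Hence $\|D_Mu-u\|_\infty=O(M^{-1/2})$ for Lipschitz $u$, and $\Gamma(D_M\mu)=\Gamma(\mu)+O(M^{-1/2})$ uniformly over positive measures of mass at most one.

**(F3)** $\|h^M_z-h_z\|_\infty\le CM^{-1/2}$, and $D_dh_z\succeq h_z^M-CM^{-1/2}$ for $M/2\le d\le M$. Indeed, in the unscaled Bernstein basis of degree $d$, the $j$th coefficient of $D_dh_z$ is $h_z(j/d)+O(M^{-1/2})$. Its $m$th coefficient in degree $M$ averages these over a hypergeometric $j$ with mean $dm/M$ and variance at most $d/4$. So both $D_dh_z$ and $h_z^M$ have coefficients $h_z(m/M)+O(M^{-1/2})$.

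**(F4)** Each $b_m$ is unimodal with mode $m/M$, and $b_m(y)\le CM/\sqrt{1+My(1-y)}$.

**Lemma 1.** Suppose Assumptions 1 and 2 hold.

1. If $f$ is a vector of probability densities with $\int|(h-f)_+|+\int|(Af-a)_+|\le\varepsilon$, then $\Gamma(f)\le\overline\Gamma+C\varepsilon$.
2. $\overline\Gamma$ is the maximum of $\Gamma$ over vectors of probability measures with $\mu\ge h\,dy$ and $A\mu\le a\,dy$.
3. Let $M\ge C$. If $\int f=\iota$, $f\succeq h^M-\varepsilon$, and $Af\le a+\varepsilon$ on $G$, then $\overline\Gamma_{M,G}\ge\Gamma(f)-C\varepsilon$.

*Proof.* **Part 1:** The polyhedron $\{v:v\ge h(y),\,Av\le a\}$ contains $\iota\max_zh_z(y)$. Let $\tilde f(y)$ be the projection of $f(y)$ onto it. By Hoffman (1952), the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the constraint matrix. Thus $\|\tilde f-f\|_1\le C\varepsilon$, and $\int\tilde f=\iota+w$ with $|w|\le C\varepsilon$. For $t$ a large multiple of $\varepsilon$, the vector $(1-t)(\tilde f-w)+tf^\circ$ belongs to $\Pi$. It is within $C\varepsilon$ of $f$ in $L^1$. If this requires $t>1$, the claim follows from the boundedness of $\Gamma$.

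**Part 2:** This set of measures is weakly compact and contains $\Pi$. For any $\mu$ in it, apply Part 1 to $D_M\mu$ and let $M\to\infty$.

**Part 3:** By (F3), $D_Mf^\circ\succeq h^M+\eta/2$. Also $AD_Mf^\circ\le a-\eta$. So $(1-t)f+tD_Mf^\circ$ is feasible for (1) when $t=\varepsilon/(\varepsilon+\eta/2)$. Since $\|f_z\|_1\le1+2\varepsilon$, the objective changes by at most $C\varepsilon$. ∎

**Lemma 2.** If $q$ has degree at most $M$ and $q\ge0$ on $G$, then
$$\int q\ge-C\exp\Big(-\frac1{CM\Delta^2}\Big)\|q\|_M.$$

*Proof.* **Step 1: Approximating $b_m$.** We show that for each $d\ge1$ there is a polynomial $T_d$ of degree at most $d$ with
$$\|b_m-T_d\|_1\le Ce^{-d^2/(CM)}.\tag{4}$$
Let $y=\sin^2(\varphi/2)$ and $H(\varphi):=b_m(y)\sin(\varphi)/2$, an odd trigonometric polynomial. For real $v$, put $\alpha=\sinh^2(v/2)$. At $\varphi+iv$, the factors $\sin^2(\cdot/2)$ and $\cos^2(\cdot/2)$ have moduli $y+\alpha$ and $1-y+\alpha$. These sum to $\cosh v$. With $\tilde y=(y+\alpha)/\cosh v$, we get
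$$|H(\varphi+iv)|\le\tfrac12(\cosh v)^M\,b_m(\tilde y)\,(|\sin\varphi|+\sinh|v|).$$
We have $\int_0^\pi b_m(\tilde y)\sin\varphi\,d\varphi\le2\cosh v$. Splitting at $\sin\varphi=M^{-1/2}$ and using $b_m\le M+1$ gives $\int_0^\pi b_m(\tilde y)\,d\varphi\le C\sqrt M\cosh v$. Therefore
$$\int_{-\pi}^\pi|H(\varphi+iv)|\,d\varphi\le C(\cosh v)^{M+1}(1+\sqrt M\sinh|v|)\le Ce^{3Mv^2}.$$
Cauchy's formula on circles of radius $\sqrt{j/M}$ now gives $\|H^{(j)}\|_1\le C(e^6jM)^{j/2}$ for $j\ge1$.

By Favard's inequality, some trigonometric polynomial of degree at most $d$ is within $(\pi/2)d^{-j}\|H^{(j)}\|_1$ of $H$ in $L^1$ (DeVore and Lorentz 1993, Chapter 7). With $j=\lfloor d^2/(e^8M)\rfloor$, this distance is at most $Ce^{-j}$. The odd part of that polynomial is at least as close, and it has the form $T_d(y)\sin(\varphi)/2$. This proves (4). If $j=0$, take $T_d=0$.

**Step 2: A sampling inequality.** Partition $[0,\pi]$ into intervals $J_n$ according to the nearest $\varphi_n$. Let $I_n\subset[0,1]$ be the image of $J_n$, and let $\ell_n$ be its length. We claim that, for $u$ of degree at most $d\ge 1$,
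$$\sum_n\int_{I_n}|u(y)-u(y_n)|\,dy\le C(d\Delta+d^2\Delta^2)\|u\|_1.\tag{5}$$
Put $T(\varphi)=u(y)$. Since $\ell_n\le\Delta(\sin\varphi+2\Delta)$ for every $\varphi\in J_n$, the left side is at most
$$\Delta\int_0^\pi|T'|\sin\varphi\,d\varphi+2\Delta^2\int_0^\pi|T'|\,d\varphi.$$
The bound $\|T\|_\infty\le\frac{2d+1}{2\pi}\int_{-\pi}^\pi|T|$ shows that the set $\{|\sin\varphi|\le1/(6d)\}$ carries at most half of $\int_{-\pi}^\pi|T|$. Hence $\int_{-\pi}^\pi|T|\le Cd\|u\|_1$.

Bernstein's inequality states that differentiation has norm at most $d$ on trigonometric polynomials of degree $d$, in both $L^1$ and $L^\infty$. It bounds the second integral by $Cd^2\|u\|_1$. Writing $T'\sin\varphi=(T\sin\varphi)'-T\cos\varphi$, it bounds the first by $Cd\|u\|_1$. This proves (5).

**Step 3: Positive quadrature.** Let $d=\lfloor1/(C_0\Delta)\rfloor$, with $C_0$ so large that the factor in (5) is at most $1/2$. If $d^2<M$, the lemma follows from $|\int q|\le\|q\|_M$. Suppose $d^2\ge M$. For $u$ of degree at most $d$, (5) gives
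$$\Big|\int u-\sum_n\ell_nu(y_n)\Big|\le\tfrac12\|u\|_1\le\sum_n\ell_n|u(y_n)|.$$
By the Hahn–Banach theorem, there are weights $w_n\in[0,2\ell_n]$ such that $\mathcal E(u):=\int u-\sum_nw_nu(y_n)$ vanishes for all such $u$. By (5) again, $|\mathcal E(u)|\le C4^j\|u\|_1$ when $u$ has degree at most $2^jd$.

Write $b_m=T_d+\sum_{j\ge0}(T_{2^{j+1}d}-T_{2^jd})$, taking $T_{d'}=b_m$ for $d'\ge M$. By (4),
$$|\mathcal E(b_m)|\le C\sum_{j\ge0}4^je^{-4^jd^2/(CM)}\le Ce^{-d^2/(CM)}.$$
Since $q\ge0$ on $G$, we have $\int q\ge\mathcal E(q)$, and the result follows. ∎

**Lemma 3.** Let $u$ have degree at most $d\le M/3$, and put $E=\exp(6d^2/M)$. Then $\|u\|_M\le E\|u\|_1$ and $\pm u\preceq E\|u\|_\infty$.

*Proof.* Let $\mathcal Lu:=-(y(1-y)u')'$. Identify $u$ with the function $u((1-x_3)/2)$ on the unit sphere in $\mathbb R^3$ with normalized surface measure. This preserves the $L^1$ and $L^\infty$ norms and turns $-\mathcal L$ into the spherical Laplacian. That operator is the sum of the squares of the three generators of coordinate rotations. Each generator preserves polynomials of degree at most $d$, and has norm at most $d$ on them by Bernstein's inequality along circles. So $\mathcal L$ has norm at most $3d^2$ on polynomials of degree at most $d$, in both norms.

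The Legendre polynomial of degree $\nu\le M$ on $[0,1]$ is an eigenfunction of $\mathcal L$ with eigenvalue $\nu(\nu+1)$. It is also an eigenfunction of $D_M$, with eigenvalue
$$\frac{M!\,(M+1)!}{(M-\nu)!\,(M+\nu+1)!}=\prod_{j>M}\Big(1-\frac{\nu(\nu+1)}{j(j+1)}\Big)$$
(Derriennic 1981; see also Berens and Xu 1991). Thus $u=D_Mv$ for
$$v=\prod_{j>M}\Big(I-\frac{\mathcal L}{j(j+1)}\Big)^{-1}u.$$
Since $3d^2/(j(j+1))\le1/2$, the $j$th factor has norm at most $\exp(6d^2/(j(j+1)))$. Hence $\|v\|_1\le E\|u\|_1$ and $\|v\|_\infty\le E\|u\|_\infty$. Finally, $\|D_Mv\|_M\le\|v\|_1$ and $\pm D_Mv\preceq\|v\|_\infty$. ∎

*Proof of Theorem 1.* **Claim 1:** Let $\mu$ be a maximizer from Lemma 1.2. Applying Lemma 1.3 to $D_M\mu$, with (F2) and (F3), gives the first inequality.

For the second, let $f$ be feasible for (1), and let $v$ be any component of $a-Af$. Then $v\ge0$ on $G$ and $\|v\|_M\le C$. Let $S=\{m:\int v\beta_m<0\}$ and $q=v\sum_{m\in S}\beta_m$. Then $q\ge0$ on $G$, and $\|q\|_{2M}\le C$ by (F1). Lemma 2 in degree $2M$ gives
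$$\int(-D_Mv)_+\le-\int q\le C\exp\Big(-\frac1{CM\Delta^2}\Big).$$
Also $D_Mf\ge h-CM^{-1/2}$. Apply Lemma 1.1 to $D_Mf$ and use (F2).

**Claim 2:** We perturb a maximizer by a polynomial that vanishes on the grid.

*An improving direction.* The singular part $\mu^s$ of a maximizer $\mu$ satisfies $A\mu^s\le0$. Moving it to $y=1$ preserves feasibility and does not lower the mean. So we may take $\mu$ to be a density $f^*$ plus atoms at $1$. Since $U<U^{\rm none}$, there is a $z$ for which $w:=\min\{f_z^*-h_z,1\}$ has positive integral. Split $w=w^++w^-$ into its parts above and below a median. Then $\int w^+=\int w^->0$ and $\int y(w^+-w^-)>0$. These functions do not depend on $M$ or $G$.

*A polynomial vanishing on the grid.* Fix a small $\zeta>0$ and let $\nu=\lceil2N/\zeta\rceil$. Consider the real trigonometric polynomials of degree at most $\nu$ that vanish at every $\pm\varphi_n$. This subspace has codimension at most $2N$. Let $(e_j)$ be an orthonormal basis of it in $L^2(d\varphi/2\pi)$, and define
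$$P:=\frac1{2\nu+1}\sum_je_j^2.$$
The corresponding sum for the whole space is identically one, so $0\le P\le1$. The function $P$ does not depend on the basis, so it is even. It is therefore a polynomial in $y$ of degree at most $2\nu$. It vanishes on $G$, and
$$\int(1-P)\,dy\le\frac{\pi N}{2\nu+1}\le\zeta.$$

*The perturbation.* Let $M_1=\lfloor M/2\rfloor$ and $D=D_{M-M_1}$. If $2\nu>M_1/3$, then $N\ge M/C$, and the claim follows from Claim 1 after enlarging $C$. Otherwise Lemma 3 gives $E\pm P\in\mathcal C_{M_1}$ for some $E\le\exp(CN^2/M)$. Define
$$\vartheta:=\frac{\int P\,Dw^+}{\int P\,Dw^-},\qquad Q:=\frac{P\cdot(Dw^+-\vartheta Dw^-)}{2E}.$$
Since $0\le Dw^\pm\le1$, we have $\vartheta=1+O(\zeta)$ and
$$2E\int yQ=\int y(w^+-w^-)+O(\zeta+M^{-1/2}).$$
Choose $\zeta$, depending only on $w$, so that $\vartheta\in[0,2]$ and the right side is at least $1/C$ for $M\ge C$.

By construction, $\int Q=0$ and $Q=0$ on $G$. By (F1), $\pm Q\preceq Dw$. Now add $Q$ to component $z$ of $D\mu$. The resulting vector has unit masses, satisfies the grid constraints, and is $\succeq Dh\succeq h^M-CM^{-1/2}$. Its objective is at least $U+1/(CE)-CM^{-1/2}$. Lemma 1.3 completes the proof.

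**Claim 3:** Feasibility implies $f\ge h-CM^{-1/2}$, so $\limsup U_{M,G}\le U^{\rm none}$.

For the converse, let $S$ be the set of points within $\rho=N^{-1/2}M^{-1/4}$ of $G$. Its measure tends to zero, while $M\rho^2\to\infty$. Fix $\varepsilon\in(0,1)$ and let $B=\max_z\|h_z\|_\infty$. Set $F_z=B$ on $S$ and $F_z=h_z+\alpha_z\mathbf 1_{[1-\varepsilon,1]}$ elsewhere, choosing $\alpha_z$ to give unit mass. Then $\alpha_z\to(1-\int h_z)/\varepsilon>0$. So $F$ is uniformly bounded and eventually $F\ge h$.

By (F2) and Chebyshev's inequality, $D_MF=B\iota+o(1)$ uniformly on $G$. Since $A\iota\le0\le a$, Lemma 1.3 applies to $D_MF$ with an error tending to zero. It gives $\liminf U_{M,G}\ge U^{\rm none}-\varepsilon$. ∎

## B Proofs for Section 4: Equally Spaced Grids

**Lemma 4.** Suppose $\liminf N/M>1/\pi$. Let $q_M$ be polynomials of degree at most $M$ with $\|q_M\|_M\le C$ and $0\le q_M(y_n)\le C$ for $n=1,\dots,N$. Then $\liminf\int q_M\ge0$.

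*Proof.* It suffices to consider subsequences along which $M/(N+1)\to\sigma\in[0,\pi)$. Write $q_M=\sum_mc_{M,m}b_m$ and
$$\epsilon_{M,m}:=\frac1{N+1}\sum_nb_m(y_n)-1.$$
Nonnegativity on the grid gives $\int q_M\ge-\sum_mc_{M,m}\epsilon_{M,m}$. By (F4),
$$|\epsilon_{M,m}|\le\frac{3\|b_m\|_\infty}{N+1}\le\frac{CM/N}{\sqrt{1+\min\{m,M-m\}}}.$$
This settles the case $\sigma=0$. If $\sigma>0$, it is enough to show that $c_{M,m}\to0$ and $c_{M,M-m}\to0$ for each fixed $m$. By symmetry we consider the former.

Pass to a further subsequence along which $c_{M,m}\to c_m$ for all $m$. For fixed $n$, the distribution $\mathrm{Bin}(M,y_n)$ converges in total variation to $\mathrm{Poisson}(\sigma n)$. Hence
$$0=\lim\frac{q_M(y_n)}{M+1}=e^{-\sigma n}\Phi(n),\qquad\Phi(t):=\sum_{m\ge0}c_m\frac{(\sigma t)^m}{m!}.$$
Carlson's theorem (Boas 1954, Section 9.2) says that an entire function bounded by $Ce^{\sigma|t|}$ with $\sigma<\pi$ is zero if it vanishes at all positive integers. So every $c_m$ is zero. ∎

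*Proof of Theorem 2.* **Claim 1:** This is Theorem 1.1, since $\Delta\le CN^{-1/2}$.

**Claim 2:** Let $f$ solve (1), and let $v=\kappa-f_z+f_{z'}$. Then $0\le v\le2\kappa$ on the grid. Fix $d$. Apply Lemma 4 in degree $M+d$ to the product of $v$ with each Bernstein basis polynomial of degree $d$. This gives $\int(-D_dv)_+\to0$. Also $D_df\ge h-Cd^{-1/2}$ for $M\ge d$. Lemma 1.1 and (F2) give $\limsup\Gamma(f)\le\overline\Gamma+Cd^{-1/2}$, with $C$ independent of $d$. Let $d\to\infty$, and use Theorem 1.1 for the lower limit. ∎

*Proof of Proposition 1.* Since $k_z\le1$ and $\kappa\ge0$, the pair $g$ satisfies (2). Suppose $r_0,r_1>0$, and let $\delta_1$ be the point mass at $1$. For balanced data, put $\mu_z=g_z\,dy+r_z\delta_1$. For unbalanced data, we have $s\ge0$ and $\int s=\xi+(1+\kappa)/k_0-1>\xi$, so $\tau$ exists. In that case put
$$\mu_0=(g_0+s\mathbf 1_{[\tau,1]})\,dy+(r_1/k_0)\delta_1,\qquad\mu_1=g_1\,dy+r_1\delta_1.$$
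In both cases these are probability measures. Their densities dominate $h$ and satisfy (2), and their atoms satisfy (2) with $\kappa$ replaced by zero.

**Claim 1:** Assumption 2 implies $f^\circ\ge g+\eta$, so $r_z\ge\eta$. Conversely, if $r_0,r_1>0$, they remain positive when $h$ is replaced by $h/(1-\varepsilon)$ for small $\varepsilon>0$. Apply the construction above to this function and spread each atom uniformly over $[0,1]$. This gives densities $f\ge h/(1-\varepsilon)$ satisfying (2). Then $f^\circ=\varepsilon+(1-\varepsilon)f$ dominates $h+\varepsilon$ and satisfies (2) with slack at least $\varepsilon(\kappa+1-k_z)>0$.

Next, write
$$r_z=1-\int h_z-\int(k_{1-z}h_{1-z}-\kappa-h_z)_+.$$
If the last integral is zero, then $r_z>0$. Otherwise that integral is strictly larger at any smaller value of the sensitivity parameter. If $\Pi$ is nonempty at such a value, the residual mass there is nonnegative, so again $r_z>0$.

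**Claim 2:** Let $f\in\Pi$ and $t\in[0,1]$. Then $\int_t^1f_z\le1-\int_0^tg_z$. The right side equals $\mu_z([t,1])$, except possibly when the data are unbalanced, $z=0$, and $t>\tau$. In that case (2) gives
$$\int_t^1f_0\le\frac{\mu_1([t,1])+\kappa(1-t)}{k_0}=\mu_0([t,1]).$$
So $\mu$ stochastically dominates every $f\in\Pi$. By Lemma 1.2, its mean is $U$. ∎

The next two lemmas construct polynomials that exploit the grid near $y=1$.

**Lemma 5.** Suppose $M\ge C$ and $N\le M^2/C$. There are polynomials $q$ and $\bar q$ with $\pm q\preceq\bar q$ and $q\ge0$ on $G\cup\{0,1\}$, such that
$$\int\bar q\le1,\qquad\int(1-y)\bar q\le2/M,\qquad\int q\le-C^{-1}e^{-CN/M}.$$

*Proof.* Let $\ell=1/\max\{N+1,M\}$ and $\nu=\lceil C_0/\sqrt\ell\,\rceil$ with $C_0\ge2$. Write $t=1-y=\sin^2\psi$ with $\psi\in[0,\pi/2]$. Define
$$u:=t(t-\ell)\Big(\frac{\sin\nu\psi}{\nu\sin\psi}\Big)^8.$$
This is a polynomial in $y$ of degree $4\nu-2\le C\sqrt{N+M}$. It is nonpositive for $t\in(0,\ell)$ and nonnegative elsewhere, in particular on $G\cup\{0,1\}$.

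The last factor is at most $(\nu^2t)^{-4}$, and it is at least $(2/\pi)^8$ for $t\le\nu^{-2}$. Thus
$$\int u_+\le\frac1{\nu^8\ell},\qquad\int(-u)_+\ge\frac{(2/\pi)^8\ell}{4\nu^4}.$$
Choose $C_0$ so that the first integral is at most one ninth of the second. Rescale so that $\|u\|_1=1$.

Let $M_1=\lfloor M/2\rfloor$. Lemma 3 gives $\bar u$ with $\bar u\pm u\in\mathcal C_{M_1}$ and $\int\bar u\le E:=\exp(C(1+N/M))$. Set $q=y^{M-M_1}u/E$ and $\bar q=y^{M-M_1}\bar u/E$. The bounds on $\bar q$ follow from $(1-y)y^{M/2}\le2/M$. Where $u<0$, we have $y\ge1-1/M$ and hence $y^{M-M_1}\ge1/3$. Therefore $E\int q\le\frac1{10}-\frac13\cdot\frac9{10}=-\frac15$. ∎

**Lemma 6.** Fix $\gamma_0\in(0,1)$ and suppose $\gamma:=\pi(N+1)/M\le\gamma_0$. There is $q=q^+-q^-$ with $q^\pm\in\mathcal C_M$ such that
$$\int q=1,\qquad\int q^-\le C\gamma^2,\qquad\int(1-y)(q^++q^-)\le C/M,$$
and
$$|q(1-t)|\le C(Mt)^2e^{-(1-\gamma_0)Mt}\qquad\text{for }t=\tfrac n{N+1},\ n=0,\dots,N+1.\tag{6}$$
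Here $C$ depends only on $\gamma_0$.

*Proof.* Define
$$\tilde q(y):=\frac{M+1}\gamma\operatorname{Im}\big[(y+i\gamma(1-y))^M\big]=b_{M-1}-\gamma^2b_{M-3}+\gamma^4b_{M-5}-\cdots.$$
Its integral lies in $[1-\gamma_0^2,1]$. Let $q=\tilde q/\int\tilde q$, and split it according to the signs of its coefficients. The integral bounds follow from $\int(1-y)b_{M-j}=(j+1)/(M+2)$.

The number $1-t+i\gamma t$ has modulus at most $1-(1-\gamma_0)t$. For $t\le1/2$, its argument is $\gamma t+O(\gamma t^2)$. At a grid point $M\gamma t=\pi n$, so the sine of $M$ times this argument is $O(\gamma Mt^2)$. This proves (6) for $t\le1/2$. For $t>1/2$, use $|\tilde q(1-t)|\le(M+1)\gamma_0^{-1}(1-t+\gamma_0t)^M$. ∎

*Proof of Theorem 3.* All our constructions have the same form. Let $F\ge h$ satisfy (2), with residual masses $R_z=1-\int F_z$. Let $u_z\in\mathcal C_M$ have mass $R_z$ and satisfy $\int(1-y)u_z\le C/M$. Then $f=D_MF+u$ has unit masses and $f\succeq h^M-CM^{-1/2}$. Its objective is
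$$1-\sum_zp_z\int(1-y)F_z+O(M^{-1/2}).\tag{7}$$
Since $D_MF$ satisfies (2) everywhere, we can apply Lemma 1.3 once we control the effect of $u$ on the grid.

For unbalanced data and $t\in[0,1]$, define
$$F^t:=\big(g_0+(1-t)s\mathbf 1_{[\tau,1]},\ g_1\big).$$
Its residual masses are $R_0=r_1/k_0+t\xi$ and $R_1=r_1$. For this choice, (7) equals $U+t(U^{\rm env}-U)+O(M^{-1/2})$.

**Claim 1:** We first show that
$$N/\sqrt M\to\infty\quad\text{implies}\quad\limsup U_{M,N}\le U^{\rm env}.\tag{8}$$
Any $f$ feasible for (1) satisfies $f_z\ge g_z-CM^{-1/2}$ on the grid. Fix $\varepsilon>0$. By (F4), the total variation of $f_z$ on $[\varepsilon/2,1-\varepsilon/2]$ is $O(\sqrt M)$. Compare each point with an adjacent grid point. Since $g_z$ is Lipschitz,
$$\int_\varepsilon^{1-\varepsilon}(g_z-f_z)_+=O(M^{-1/2}+\sqrt M/N)\to0.$$
As $f_z\ge0$, we obtain $\int(1-y)f_z\ge\int_\varepsilon^{1-\varepsilon}(1-y)g_z-o(1)$. Letting $\varepsilon\to0$ proves (8). For balanced data, Theorem 1.1 supplies the matching lower limit.

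For unbalanced data, take $F=F^1$ and take $q$ from Lemma 6 with $\gamma_0=1/2$. With $R=R_0-R_1/k_0$, set
$$u_1=k_0Rq^-+\Big(R_1-k_0R\int q^-\Big)b_M,\qquad u_0=u_1/k_0+Rq.\tag{9}$$
These polynomials have the required masses. They lie in $\mathcal C_M$ provided $R\ge0$ and $k_0R\int q^-\le R_1$. This holds eventually because $R=\xi$ and $\gamma\to0$. Moreover, $k_zu_z-u_{1-z}\le R|q|$ for both $z$. Since $M/(N+1)\to\infty$, (6) shows that $q\to0$ uniformly on the grid. Lemma 1.3 gives $\liminf U_{M,N}\ge U^{\rm env}$.

**Claim 2:** If $N>M^2/C$, the inequality follows from Theorem 1.1 after enlarging $C$. Otherwise take $q$ and $\bar q$ from Lemma 5, and let $\delta=-\int q\in(0,1]$. Define
$$\Lambda=\max\Big\{\frac1{k_0},\frac1{1-k_0k_1}\Big\},\qquad\varepsilon=\min\Big\{k_0\xi,\frac{r_1}{k_0\Lambda}\Big\},\qquad t=\frac{\varepsilon\delta}{k_0\xi}\le1.$$
Use $F=F^t$ together with
$$u_0=\varepsilon\Lambda\bar q+\Big(R_0-\varepsilon\Lambda\int\bar q\Big)b_M,\qquad u_1=k_0u_0+\varepsilon q.$$
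Then $u_0\succeq\varepsilon\Lambda\bar q$ and $u_1\succeq\varepsilon(\bar q+q)\succeq0$. The masses are $R_0$ and $k_0R_0-\varepsilon\delta=R_1$. On the grid, $k_0u_0-u_1=-\varepsilon q\le0$. Everywhere,
$$u_0-k_1u_1=(1-k_0k_1)u_0-k_1\varepsilon q\ge\varepsilon(\bar q-|q|)\ge0.$$
So the grid constraints hold, and $U_{M,N}\ge U+t(U^{\rm env}-U)-CM^{-1/2}$. This is the stated inequality, since $t\ge C^{-1}e^{-CN/M}$. The equivalence follows from it and Theorem 2.1.

**Claim 3:** Sufficiency is Theorem 2.2. For the converse, pass to a subsequence with $\pi(N+1)/M\le\gamma_0<1$ and take $q$ from Lemma 6. Both $\int q^-$ and $\max_G|q|$ are bounded. So we can fix $t\in(0,1]$ such that, along the whole subsequence,
$$t\xi\int q^-\le r_1/2,\qquad t\xi\max_G|q|\le\kappa/4.$$
Let $F$ equal $F^t$ except on $[1-M^{-1/4},1]$, where both components are set to $\max_z\|h_z\|_\infty$. Then $R_1\to r_1$ and $R=R_0-R_1\to t\xi$. Define $u$ by (9). Eventually $u_z\in\mathcal C_M$, and $u_0-u_1=Rq$.

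At grid points with $1-y\le M^{-1/4}/2$, Chebyshev's inequality gives $|D_MF_0-D_MF_1|=o(1)$. Since $R|q|\le\kappa/2$ there, the constraints hold. At all other grid points, $q=o(1)$ uniformly by (6), so they hold up to $o(1)$. By Lemma 1.3, the lower limit of $U_{M,N}$ along this subsequence is at least $U+t(U^{\rm env}-U)>U$.

**Claim 4:** Here $U=U^{\rm env}$. If $g\ne h$, then $U<U^{\rm none}$. Sufficiency follows from (8) and Theorem 1.1, and necessity from Theorem 1.2. If $g=h$, then $U=U^{\rm none}$. Convergence then follows from Theorem 1.1 and $U_{M,N}\le U^{\rm none}+CM^{-1/2}$. ∎

*Proof of Corollary 2.* Consider $x=1$ and let $\rho=\mathbb P(X=1\mid Z=1)$. By (3) and continuity, $g_1=h_1$ and $g_0=k_1h_1-\kappa$ for all small values of the sensitivity parameter. Hence $r_1=1-\rho$ and $r_0=1-k_1\rho+\kappa$. Both are positive, so Assumption 2 holds.

In the distance model $r_0>r_1$, so the data are unbalanced. In a ratio model they are unbalanced if
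$$\rho>\frac{1-k_0}{1-k_0k_1}.$$
Under the MSM, $1-k_z=\lambda$. Under $c$-dependence, $1-k_z\sim c/(p_0p_1)$ as $c\to0$. In both cases the right side tends to $1/2$.

The same argument applies to $x=0$ with the instrument labels exchanged. Integrating (3) gives $\mathbb P(X=1\mid Z=1)+\mathbb P(X=0\mid Z=0)>1$. So at least one treatment value has unbalanced data for all small values of the sensitivity parameter.

The reflection $y\mapsto1-y$ turns a lower bound on a mean into an upper bound. It preserves the form of the program and the residual masses. The outward error in either ATE endpoint is therefore a sum of two errors of the form $U_{M,N}-U$, one for each treatment value. Each has a nonnegative lower limit by Theorem 1.1, so the sum tends to zero if and only if both do. Theorems 2 and 3 complete the proof. ∎
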